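# Instance-Optimal Best Arm Identification under Reward Contamination: Gap Entropy against Adaptive Adversaries, Cross-Entropy against Prescient Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies fixed-confidence identification of the arm with the largest mean when an adversary replaces each reward with probability $\varepsilon$ and may change its strategy over time. Existing guarantees for this problem are asymptotic or lose logarithmic factors. Let $H$ be the sum of the inverse squared effective gaps, and let $p$ record how $H$ is spread over dyadic scales. Against every adaptive adversary, a single algorithm uses $O(H(\log(1/\delta)+\mathrm{Ent}(p)))$ samples, plus one two-arm iterated-logarithm term. This holds for all sub-Gaussian arms down to the exact identifiability threshold, and the main term is matched instance by instance on Bernoulli bandits. The case $\varepsilon=0$ is the upper bound of the recently proved gap-entropy theorem. Against a prescient adversary, who sees each arm's reward sequence in advance, we prove matching bounds in which the entropy becomes a cross-entropy relative to a distribution that the algorithm must fix beforehand. Near instance-optimality then fails: with $K$ arms, the best competitive ratio is $\Theta(K)$.

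## 1 Introduction

**Overview.** In contaminated best arm identification (CBAI), a learner looks for the best of $K$ arms while an adversary overwrites a random fraction of the rewards. The mean of an arm can then be learned only up to a bias $U$. Difficulty is governed by the *effective gaps* $\Delta_i$, which are the true gaps minus $2U$.

Mukherjee, Tajer, Chen and Das [1] studied this problem for sub-Gaussian arms and an oblivious, time-varying adversary. Their gap-based algorithm has a guarantee only as $\delta\to0$. Their elimination algorithm uses $O(\sum_i\Delta_i^{-2}\log(K/(\delta\Delta_i)))$ samples. Both also need an initial $K\varepsilon^{-2}\log(1/\delta)$ samples, up to a constant. They trace the lack of a sharper finite-confidence analysis to the non-additivity of effective gaps, and they leave stronger adversaries open.

Without contamination, the finite-confidence complexity is now known to be given by the gap-entropy formula [5, 6]. The algorithms of [4, 5] find a nearly best reference arm by median elimination and then estimate its mean afresh. Time-varying contamination defeats both steps. Each halving round can lose another $2U$, and the reference arm can change its apparent mean after it has been chosen. We ask whether the formula survives, and against which adversaries. The contributions are as follows.

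- **The gap-entropy formula survives adaptive contamination** (Theorems 4.1–4.3). A new algorithm attains it for exact and for approximate identification. In the approximate case the effective gaps need not be positive.
- **For sub-Gaussian arms the bound holds with the smallest possible bias** (Lemma 4.1). The constants do not grow as $\varepsilon\to0$.
- **Foresight turns entropy into cross-entropy** (Theorems 4.4 and 4.5). Every distribution $w$ on scales gives an algorithm that is correct against prescient adversaries and pays the cross-entropy of $p$ relative to $w$. Every such algorithm pays this for some $w$.
- **Near instance-optimality fails against prescient adversaries**, by a factor of exact order $K$ (Corollary 4.2).

**Related Literature.** We first review the uncontaminated problem. Median elimination is due to [7]. The algorithms of [8, 9] pay an iterated logarithm for each arm. One such term is unavoidable [11], but Chen and Li [10] showed that it need not be paid in full for every arm. Their gap-entropy conjecture [3] was nearly proved in [4] and was settled by Aronow, Kallus and Lopatto [5]; see also [6]. These results assume i.i.d. rewards.

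CBAI was introduced, for medians, by Altschuler, Brunel and Malek [2]. They defined oblivious, prescient and malicious adversaries and noted that effective gaps are not additive. They also found that the first two adversaries have the same complexity up to logarithmic factors. Our separation is invisible at that resolution, because it occurs at very small gaps. Asymptotically exact results exist for regret with contaminated Gaussian arms [12] and for robust testing on finite alphabets [13]. The adversary of [14] shifts all means together and so preserves the gaps.

Several of our ingredients have earlier sources. Error probabilities proportional to a scale's share of the budget come from [4], and count-dependent optimistic indices appear in [16]. Separating exploration from verification is due to [15], and greedy resampling is studied in [17]. The proof of Theorem 4.1 adapts that of [5]. Lemma 4.1 uses the Le Cam–Birgé testing method [19] and the modulus of continuity of [20]. Algorithm 2 uses the parallel copies of [10] and, like [18], charges $\log K$ only to the winning arm.

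## 2 Contaminated best arm identification

**Setting.** There are $K\ge2$ arms with laws $P_i$ and means $\mu_i$, and $a^\star$ denotes a best arm. The *clean data* are independent pairs $(X_{i,n},D_{i,n})$, $i\in[K]$, $n\ge1$, with $X_{i,n}\sim P_i$, $D_{i,n}\in\{0,1\}$ and $\mathbb P(D_{i,n}=1)\le\varepsilon$. The $n$-th pull of arm $i$ returns $X_{i,n}$ if $D_{i,n}=0$, and a value chosen by the adversary otherwise. Contamination is *independent* if $X_{i,n}$ and $D_{i,n}$ are independent. It is *coupled* if their joint law is unrestricted.

**Definition 2.1 (Adversaries).** A *stationary* adversary draws its values for each arm i.i.d. from a fixed law. An *adaptive* adversary may use the whole history, including the clean data of the current and past pulls. A *prescient* adversary may also use all future clean data.

The oblivious adversary of [1] is a special adaptive adversary. The malicious adversary of [2] combines foresight with coupling. We index the data by pulls, whereas [1, 2] index them by rounds. This makes no difference for adaptive adversaries. For prescient ones, our convention models a data set for each arm that exists in advance and is released in order. Remark F.1 discusses the other convention.

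**Partially identifiable best arm identification.** Given biases $U_i\ge0$, write
$$\ell=\mu_{a^\star}-U_{a^\star},\qquad u_i=\mu_i+U_i,\qquad \Delta_i=\ell-u_i .$$

**Definition 2.2 ($(\alpha,\delta)$-PAC).** Let $\alpha\in[0,1]$. A procedure with stopping time $\tau$ and output $\hat a$ is $(\alpha,\delta)$-PAC if $\mathbb P(\tau<\infty,\ \Delta_{\hat a}>\alpha)\le\delta$ for every instance and adversary under consideration.

The case $\alpha=0$ is the criterion of [1]. We use two classes of arms, each with a common bias $U_i=U$.

- *Sub-Gaussian class.* Here $\mathbb E e^{t(X-\mu)}\le e^{t^2/2}$ for all $t$; a general $\sigma$ is handled by rescaling. Let $\eta=\varepsilon/(1-\varepsilon)$ for independent contamination and $\eta=2\varepsilon$ for coupled contamination. With $P,P'$ ranging over the class, set
$$U=\tfrac12\sup\{\mu(P)-\mu(P'):\ \mathrm{TV}(P,P')\le\eta\}.\tag{1}$$
- *Bounded class.* Rewards lie in $[0,1]$, contamination is independent, and $U=\varepsilon/(2(1-\varepsilon))$.

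Two laws at total variation distance at most $\eta$ can be contaminated into the same law. Hence neither value of $U$ can be reduced.

**Key assumptions.** The algorithms use the rewards only through the following property.

**(E)** There is a constant $c_0$ such that, for all $\gamma\in(0,1]$ and $\lambda\ge1$, some estimator $x$ based on a block of at most $c_0\lambda\gamma^{-2}$ consecutive pulls of an arm $i$ has this guarantee. On an event of probability at least $1-e^{-\lambda}$, determined by the clean data of the block, $|x-\mu_i|\le U_i+\gamma$ whatever values the adversary chooses.

Lemma 4.1 verifies (E) for both classes. The sample complexity bounds also require that $\alpha>0$, or that $\Delta_i>0$ for all $i\ne a^\star$.

## 3 CBAI algorithms

**Estimator.** A *$(\gamma,\lambda)$-test* is one use of the estimator in (E). Its *value* is $x$, its *accuracy* is $\gamma$, and its *cost* is $\lambda\gamma^{-2}$. It is *good* if the event in (E) occurs, and *bad* otherwise. A test at *scale* $r\ge0$ has $\gamma=2^{-r}$. Define
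$$\rho(y)=\lfloor\log_2(16/y)\rfloor,\qquad\text{so that}\quad y/16\le2^{-\rho(y)}<y/8 .$$
Let $R=\rho(\alpha)$, with $R=\infty$ if $\alpha=0$. The *median* of $n$ values is the $\lceil n/2\rceil$-th largest, and is $+\infty$ if $n=0$.

**Explore-and-verify algorithm (EV-CBAI).** Every test of this algorithm uses fresh pulls. Set
$$q=(\delta/20)^2,\qquad \lambda_0=\log(1/q),\qquad T_k=\lambda_02^k,\qquad \kappa_k=\min\{k,\,1+|k-2R|\}.$$

*Confidence rule.* A *pass* with budget $T$ requests tests one at a time. It is cut off at the first request that would take its total cost above $T$. The $j$-th *budgeted test* at scale $r$ in a pass uses
$$\gamma=2^{-r},\qquad \lambda=\lambda_0+\log_+\frac{T}{j4^r},\tag{2}$$
where $\log_+=\max(\log,0)$. Tests thus become cheaper at scales that are used often.

*Certificates.* A *certificate* is a nonempty set of tests. Its *level* is the minimum, over these tests, of value minus accuracy. If one of its tests is good, the arm $i$ of that test has $u_i$ at least equal to the level. The algorithm keeps the highest level $L$ obtained so far. It never needs to reproduce this level, so the adversary gains nothing by lowering an arm later.

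*Verification status.* An arm is *new* until its first verification test. It is then *open* until it is *discarded* or *shortlisted*. The status carries over between epochs.

> **Algorithm 1 (EV-CBAI).** For epochs $k=1,2,\dots$, with $T=T_k$:
>
> 1. **Explore** (one pass with budget $T$). Give every arm depth $0$ and index $+\infty$. Repeatedly choose an arm of largest index, and let $r$ be its depth.
>    - If $r<R$, make a budgeted test at scale $r$, with value $x$. Set the index to $x+2^{-r}$ and the depth to $r+1$.
>    - If $r=R$, make a $(2^{-R},\lambda_0)$-test. Set the index to $2^{-R}$ plus the median of the arm's scale-$R$ values in this pass.
>
>    The *nominee* is an arm of largest final depth.
> 2. **Certify.** Test the nominee with $\lambda=\lambda_0+2\log\kappa_k$ and $\gamma=\sqrt{\lambda/T}$. This single test is a certificate. If $k\ge2R+3$ and Step 1 made at least $m_k=2^{k-2R-3}$ tests at scale $R$, the $m_k$ of them with the largest values form a second certificate. Update $L$.
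> 3. **Verify** (one pass with budget $T$). Skipping the nominee, process the open arms and then the new arms, one arm at a time. Give the arm budgeted tests at scales $r=0,1,\dots,R-1$. Add $2\log\kappa_k$ to $\lambda$ if the arm was opened in an earlier epoch. Discard it as soon as $x+2^{1-r}\le L$, and shortlist it if it survives scale $R-1$.
> 4. If Step 3 was not cut off, apply the stopping rule.

*Stopping rule.* Let $S$ consist of the shortlist and the nominee. Let $\bar r$ be one more than the largest scale ever used in verification, and put $\gamma=2^{-\bar r}$. Make $3|S|$ tests with parameters $(\gamma,\lambda_0)$, each on an arm of $S$ whose median over these tests is currently largest. Let $\bar x$ be the $|S|$-th largest value.

- Let $a'$ be the arm of a test drawn uniformly from the $|S|$ tests with the largest values.
- Let $a''$ be the arm of a test drawn uniformly from a certificate of level $L$.

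Output $a'$ if $\bar x+\gamma>L$, and $a''$ otherwise.

**Fixed-weight algorithm (FW-CBAI).** This algorithm is for prescient adversaries and $\alpha=0$. It takes a probability vector $w=(w_r)_{r\ge0}$ and sets
$$\tilde w_r=\tfrac13\sum_tw_t2^{-|r-t|},\qquad\lambda_r'=\log\frac{16}{\delta\tilde w_r}.$$
Cut the pulls of each arm $i$ into consecutive blocks, and let $x_{i,r}$ be the $(2^{-r},\lambda'_r)$-test on block $r$. Let $y_{i,r}$ be the $(2^{-r},\lambda'_r+\log K)$-test on the first pulls of arm $i$. Observations are stored and reused.

> **Algorithm 2 (FW-CBAI).** The base procedure does the following for $T=1,2,4,\dots$
>
> 1. Explore as in Algorithm 1, reading $x_{i,r}$ in place of budgeted tests. Let $a$ be the nominee.
> 2. Set $L=y_{a,r}-2^{-r}$ for the largest $r$ at which this test costs at most $T$. If there is none, go to the next $T$.
> 3. For each $i\ne a$, read $x_{i,0},x_{i,1},\dots$ until $x_{i,r}+2^{-r}\le L$. If this finishes within total cost $T$, output $a$.
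>
> Copy $j\ge0$ is the base procedure with confidence $\delta_j=16^{-j}\delta$. In stage $n=0,1,\dots$, run each copy $j\le n$ from its beginning with cost limit $2^{n-j}$. Return the first output.

## 4 Performance guarantees

For $i\ne a^\star$ let $g_i=\min\{1,\max\{\Delta_i,\alpha\}\}$ and $\rho_i=\rho(g_i)$. Let $g=\min_ig_i$. When $g>0$, define
$$H=\sum_{i\ne a^\star}g_i^{-2},\qquad p_r=\frac1H\sum_{i:\rho_i=r}g_i^{-2},\qquad \mathrm{Ent}(p)=\sum_rp_r\log\frac1{p_r},$$
and the problem complexity
$$\Phi=H\Big(\log\frac1\delta+\mathrm{Ent}(p)\Big).$$
We write $\bar{\mathbb E}[\tau]$ for the expected stopping time averaged over all labelings of the arms. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Theorem 4.1 (Lower bound).** Let $\delta\le1/25$, and consider either

(a) the bounded class with $\varepsilon\le1/6$ and $\alpha\le1/10$, and any Bernoulli instance with means in $[1/3,3/4]$ and $g>0$; or

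(b) the sub-Gaussian class, and any unit-variance Gaussian instance with $g>0$, $g\ge U$ and all $\Delta_i\le1$.

There is a stationary adversary under which every procedure that is $(\alpha,\delta)$-PAC against stationary adversaries has $\bar{\mathbb E}[\tau]\ge c\,\Phi$.

*Proof.* See Appendix A.

**Lemma 4.1 (Estimator concentration).** Let $\varepsilon\le\varepsilon_0<1/2$. Property (E) holds for the bounded class, and for the sub-Gaussian class under either type of contamination, with the biases of Section 2. The constant $c_0$ depends only on $\varepsilon_0$.

*Proof.* See Appendix B.

The next two theorems form the first main result.

**Theorem 4.2 ($(\alpha,\delta)$-PAC).** Under (E), for every $\delta\le1/2$, Algorithm 1 is $(\alpha,\delta)$-PAC against all adaptive adversaries.

*Proof.* See Appendix C.

**Theorem 4.3 (Sample complexity).** Assume (E), $\delta\le1/2$ and $g>0$. Against every adaptive adversary, Algorithm 1 satisfies
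$$\mathbb E[\tau]\le Cc_0\,(\Phi+\Lambda),\qquad \Lambda=g^{-2}\log\log\big(e+\min\{1/g,\ g/\alpha\}\big),$$
where $g/0=\infty$.

*Proof.* See Appendix D.

For $\alpha=0$, a single algorithm cannot avoid $\Lambda$, even with two uncontaminated arms [11]. Taking $\varepsilon=\alpha=0$ recovers the uniform upper bound of [5].

**Corollary 4.1.** If $\alpha>0$ and some $i\ne a^\star$ has $\Delta_i\le\alpha$, then $\mathbb E[\tau]\le Cc_0\Phi$. For $\alpha>0$, every instance has $\mathbb E[\tau]\le Cc_0K\alpha^{-2}\log(1/\delta)$.

*Proof.* In the first case $g=\alpha$, so $\Lambda\le H$. In general $\Lambda\le C\alpha^{-2}$. Gibbs' inequality with weights $2^{r-R-1}$, $r\le R$, gives $H\,\mathrm{Ent}(p)\le\sum_ig_i^{-2}(R-\rho_i+1)\le CK\alpha^{-2}$. ∎

We now turn to prescient adversaries and set $\alpha=0$. For a probability vector $w$, define
$$\Psi_w=H\Big(\log\frac1\delta+\sum_rp_r\log\frac1{w_r}\Big)+\frac{\log K}{g^2}=\Phi+H\,\mathrm{KL}(p\|w)+\frac{\log K}{g^2}.$$

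**Theorem 4.4 (Prescient adversary: upper bound).** Assume (E) and $\delta\le1/2$. For every $w$, Algorithm 2 is $(0,\delta)$-PAC against all prescient adversaries. Whenever $g>0$, it satisfies $\mathbb E[\tau]\le Cc_0\Psi_w$.

*Proof.* See Appendix E.

By Lemma 4.1, this includes sub-Gaussian arms with coupled contamination. For the converse, fix $0<\varepsilon\le1/6$ and work in the bounded class. Let $\mathcal I$ be the set of $K$-armed Bernoulli instances with best mean $3/4$ and $0<\Delta_i\le2U$ for all $i\ne a^\star$.

**Theorem 4.5 (Prescient adversary: lower bound).** Let $\delta\le1/25$. For every procedure, possibly randomized, that is $(0,\delta)$-PAC on Bernoulli instances against prescient adversaries, there is one probability vector $w$ with the following property. On every instance in $\mathcal I$, some stationary adversary forces $\bar{\mathbb E}[\tau]\ge c\,\Psi_w$.

*Proof.* See Appendix F. Rule (2) learns from the other arms which scales matter. A prescient adversary can find a scale at which the best arm's data are unlucky, and then make all the other arms point to that scale.

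The quantity $\Phi^+=\Phi+\Lambda+g^{-2}\log K$ is a generous benchmark for prescient adversaries. On any one instance, Algorithm 2 with $w=p$ attains it even without $\Lambda$.

**Corollary 4.2 (Failure of instance-optimality).** Every procedure in Theorem 4.5 has $\sup_{\mathcal I}\bar{\mathbb E}[\tau]/\Phi^+\ge cK$. Algorithm 2 with $w_r\propto(1+r)^{-2}$ has $\mathbb E[\tau]\le Cc_0K\Phi^+$ on every instance with $g>0$.

*Proof.* At most $\sqrt N$ indices $1\le r\le N$ have $w_r>r^{-1/2}$. For any other sufficiently large $r$, give all suboptimal arms the gap $2^{4-r}$. Theorem 4.5 gives $\bar{\mathbb E}[\tau]\ge cK4^r\log r$, while $\Phi^+\le C4^r(K\log(1/\delta)+\log r)$. Let $r\to\infty$. For the second claim, $H\sum_rp_r\log(1/w_r)\le C(H+K\Lambda)$. ∎

## 5 Example

Suppose that all $K-1$ suboptimal arms have the same effective gap $\Delta$, and let $\alpha=0$. The orders of the sample complexities are as follows.

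| Guarantee | Sample complexity |
|---|---|
| Elimination algorithm of [1] (oblivious) | $K\Delta^{-2}\log\frac K{\delta\Delta}+K\varepsilon^{-2}\log\frac1\delta$ |
| Algorithm 1 (adaptive) | $\Delta^{-2}\big(K\log\frac1\delta+\log\log\frac1\Delta\big)$ |
| Algorithm 2 with $w_r\propto(1+r)^{-2}$ (prescient) | $K\Delta^{-2}\big(\log\frac1\delta+\log\log\frac1\Delta\big)$ |

By Theorem 4.5 and the count in Corollary 4.2, every procedure that is correct against prescient adversaries pays the last line on a set of dyadic scales of density one. The per-arm iterated logarithm of [8, 9] can thus be removed under adaptive contamination, but not under prescient contamination.

## 6 Conclusions

Adaptive contamination changes the gap-entropy formula only by replacing gaps with effective gaps. Foresight prevents the learner from adapting its confidence levels to the instance, and this can cost a factor of $K$.

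Three limitations remain. For the full sub-Gaussian class, the lower bound matches only when $g\ge U$, whereas for the bounded class it matches at every scale. The estimator that attains the bias (1) is not claimed to be computationally efficient, although any estimator satisfying (E) can be used with its own bias. Finally, we do not determine the complexity for round-indexed prescient adversaries when the learner has private randomness.

## A Proof of Theorem 4.1

Let $N_i$ be the number of pulls of arm $i$. We use the standard change of measure [21, Lemma 1]. Suppose that the observations are i.i.d. with laws $\nu_i$ under $\mathbb P$ and $\nu_i'$ under $\mathbb P'$, and that $\mathbb E[\tau]<\infty$. Then every event $E\subseteq\{\tau<\infty\}$ determined by the run satisfies
$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le\log2+\sum_i\mathbb E[N_i]\,\mathrm{KL}(\nu_i\|\nu'_i).\tag{3}$$
Truncating at a finite horizon and passing to the limit shows that stopping under $\mathbb P'$ is not required.

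**Lemma A.1.** Suppose that $a_r\in[c,\infty]$ and $|\{r:a_r<x\}|\le\delta e^{Cx}$ for all integers $x\ge1$. Then some probability vector $w$ satisfies $a_r\ge c'\log(1/(\delta w_r))$ for all $r$, where $c'>0$ depends only on $c$ and $C$.

*Proof.* With $x_r=\lfloor a_r\rfloor+1$ we have $\sum_re^{-(C+1)x_r}\le\delta\sum_{x\ge1}e^{-x}\le\delta$. Choose $w_r\ge e^{-(C+1)x_r}/\delta$, and use $x_r\le(1+1/c)a_r$. ∎

**The observed laws.** In case (a), let $\nu_\theta=\mathrm{Bern}((1-\varepsilon)\theta+\varepsilon/2)$. Stationary contamination can give a Bernoulli arm of mean $\mu$ any law $\nu_\theta$ with $|\theta-\mu|\le U$. Contamination by $0$ gives $\theta=\mu-U$, and contamination by $1$ gives $\theta=\mu+U$. Put
$$\theta_i=\min\{u_i,\ell\},\qquad\theta^+=\ell+\alpha+\min\{g,1/20\}.$$
In case (b), let $\nu_\theta=N(\theta,1)$, $\theta_i=\mu_i$ and $\theta^+=\mu_{a^\star}+2U+\alpha+g$.

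In both cases the adversary gives arm $i$ the law $\nu_{\theta_i}$, and three facts hold.

1. $\mathrm{KL}(\nu_\theta\|\nu_{\theta'})\le12(\theta-\theta')^2$. In case (a) this is because all the Bernoulli parameters lie in $[1/4,9/10]$.
2. $\theta_i\le\theta_{a^\star}<\theta^+\le\theta_i+7g_i$ for $i\ne a^\star$.
3. If one arm has parameter $\theta^+$ and the others have parameters among $\theta_1,\dots,\theta_K$, another arm is output with probability at most $\delta$.

For fact 3 in case (a), give the raised arm the true mean $\theta^++U$, and give an arm with parameter $\theta_i$ the true mean $\theta_i-U$. These means lie in $[0,1]$, and all effective gaps exceed $\alpha$. In case (b), the uncontaminated Gaussian instance has this property.

**Reductions.** Let the procedure first permute the labels uniformly at random. It is then equivariant, and its expected stopping time is $\bar{\mathbb E}[\tau]$, which we may assume finite.

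List the arms other than $a^\star$. If a listed arm $j$ is output with probability above $1/2$, replace it in the list by $a^\star$, and set $g_{a^\star}=g_j$ and $\rho_{a^\star}=\rho_j$. Every listed arm now satisfies fact 2 and is output with probability at most $1/2$.

Let $i$ be listed and $r=\rho_i$. Raise arm $i$ to $\theta^+$ and apply Pinsker's inequality to its first $\lfloor c_14^r\rfloor$ observations. For a small absolute constant $c_1$, this gives
$$\mathbb P(\hat a\ne i,\ N_i\le c_14^r)\le\delta+1/8.\tag{4}$$
In particular $g_i^2\,\mathbb E[N_i]\ge c$. Let $a_r$ be the minimum of $g_i^2\,\mathbb E[N_i]$ over the listed arms of scale $r$, attained at $i_r$. Put $a_r=\infty$ if there is no such arm.

**Counting scales.** Fix an integer $x\ge1$ for which $A=\{r:a_r<x\}$ is nonempty, and let $s=\min A$. For $r\in A$ define
$$E_r=\{\tau<\infty,\ \hat a\ne i_r,\ c_14^r<N_{i_r}\le x4^r\}.$$
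Since $\mathbb E[N_{i_r}]\le x4^r/64$, Markov's inequality and (4) give $\mathbb P(E_r)\ge1/4$.

Form the model $J_r$ by raising $i_r$ to $\theta^+$ and, if $r\ne s$, moving $i_s$ to $\theta_{i_r}$. The two moves have sizes at most $7g_{i_r}$ and $7g_{i_s}$. By (3), $\mathbb P_{J_r}(E_r)\ge e^{-Cx}$.

Each $J_r$ is a relabeling of $J_s$. So under $J_s$, with probability at least $e^{-Cx}$, the procedure errs and the raised arm's pull count lies in $(c_14^r,x4^r]$. An integer lies in at most $Cx$ of these intervals. Hence $|A|e^{-Cx}\le Cx\delta$.

Lemma A.1 and Gibbs' inequality now give
$$\bar{\mathbb E}[\tau]\ge H\sum_rp_ra_r\ge cH\sum_rp_r\log\frac1{\delta w_r}\ge c\,\Phi.\qquad∎$$

## B Proof of Lemma 4.1

In this appendix, constants may depend on $\varepsilon_0$.

**Bounded class.** Clip the observations to $[0,1]$, let $\bar X$ be their average, and return $(\bar X-\varepsilon/2)/(1-\varepsilon)$. The average $\bar X$ lies between the averages of $(1-D)X$ and $(1-D)X+D$. These depend only on clean data. Their means are at least $(1-\varepsilon)\mu$ and at most $(1-\varepsilon)\mu+\varepsilon$, respectively. Hoeffding's inequality gives (E).

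**Sub-Gaussian class.** Let $\mathcal N(P)$ be the set of contaminated versions of $P$ on the compact line $[-\infty,\infty]$. It is $\{(1-\varepsilon)P+\varepsilon Q\}$ in the independent case, and the total variation ball of radius $\varepsilon$ in the coupled case. If $\mathcal N(P)$ and $\mathcal N(P')$ intersect, then $\mathrm{TV}(P,P')\le\eta$. Two laws in the class whose means differ by $d$ have $\mathrm{TV}\ge1-2e^{-d^2/8}$, so $U\le C$.

*Step 1: moving a little mass.* Let $P$ have variance proxy $v\in[1,2]$, and let $m$ be within $C$ of its mean. Let $0\le f\le1$ satisfy $Pf^2\le s^2$. We claim that $\tilde P=(1-f)P+(Pf)\delta_m$ has mean within $Cs$ of that of $P$, and variance proxy at most $v+Cs$.

Take the mean of $P$ to be $0$. The new mean is $b=P[f(X)(m-X)]$, so $|b|\le Cs$ by Cauchy–Schwarz. The function $\phi(y)=e^y-1-y$ satisfies $0\le\phi(y)\le y^2e^{|y|}/2$. Therefore
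$$\tilde Pe^{tX}=1+tb+\tilde P\phi(tX)\le e^{vt^2/2}+tb+s\phi(tm).$$
Using $\log(A+y)\le\log A+y/A$ and $1-e^{-vt^2/2}\le|t|$, we obtain
$$\log\tilde Pe^{t(X-b)}\le\frac{vt^2}2+|tb|\,(1-e^{-vt^2/2})+s\phi(tm)e^{-vt^2/2}\le\frac{(v+Cs)t^2}2 .$$

*Step 2: a Hellinger bound.* Let $P,P'$ have variance proxy $1+\gamma^2$ and means $\mu,\mu'$ with $|\mu-\mu'|\le C$. Let $\nu\in\mathcal N(P)$, $\nu'\in\mathcal N(P')$ and $h^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. We claim that
$$|\mu-\mu'|\le2U+C(h+\gamma^2).\tag{5}$$

Put $z=1-d(\nu\wedge\nu')/d\nu$, so that $\nu z^2\le4h^2$. Consider the kernel that moves a point $y$ to $m=\mu$ with probability $z(y)$. It sends $\nu$ to
$$\tilde\nu=\nu\wedge\nu'+\mathrm{TV}(\nu,\nu')\,\delta_m .$$
Apply Step 1 to $P$ with the following choice of $f$.

- In the independent case take $f=z$. Then $Pf^2\le8h^2$ and $\tilde\nu\ge(1-\varepsilon)\tilde P$.
- In the coupled case take $f=z\,d(P\wedge\nu)/dP$. Then $Pf^2\le4h^2$. Both $\tilde P$ and $\tilde\nu$ dominate the image of $P\wedge\nu$ under the kernel, and this image has mass at least $1-\varepsilon$.

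In either case $\tilde\nu\in\mathcal N(\tilde P)$. The same construction for $(P',\nu')$, with the same $m$, gives the same $\tilde\nu$. Hence $\mathrm{TV}(\tilde P,\tilde P')\le\eta$. By rescaling (1), the means of $\tilde P$ and $\tilde P'$ differ by at most $2U\sqrt{1+\gamma^2+Ch}$. Together with Step 1, this proves (5).

*Step 3: comparing two cells.* For $y\in\gamma\mathbb Z$, let $\mathcal P_y$ be the weakly closed convex hull of the laws in the class with mean in $[y,y+\gamma]$. By Hoeffding's lemma and uniform integrability, its members have mean in $[y,y+\gamma]$ and variance proxy at most $1+\gamma^2$. The set $\mathcal C_y=\bigcup_{P\in\mathcal P_y}\mathcal N(P)$ is convex and weakly compact.

Suppose $|y-y'|=2U+j\gamma\le C$, where $j\ge C_1$ is real and $C_1$ is a large constant. By (5), the Hellinger distance between $\mathcal C_y$ and $\mathcal C_{y'}$ is at least $cj\gamma$.

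For fixed $\nu,\nu'$, the infimum of $\nu e^\psi+\nu'e^{-\psi}$ over continuous $\psi$ is $2\int\sqrt{d\nu\,d\nu'}=2-h^2$. The expression is convex in $\psi$, and linear and continuous in $(\nu,\nu')$. The minimax theorem therefore gives one $\psi$ for which it is at most $2-cj^2\gamma^2$ on $\mathcal C_y\times\mathcal C_{y'}$. Adding a constant to $\psi$ equalizes the two suprema without increasing their sum. Thus
$$\sup_{\mathcal C_y}\nu e^\psi\le e^{-cj^2\gamma^2},\qquad\sup_{\mathcal C_{y'}}\nu'e^{-\psi}\le e^{-cj^2\gamma^2}.$$

Fix one such $\psi$ for each unordered pair of cells. Given $n$ observations, $y$ beats $y'$ if the sum of $\psi$ over them is negative, and otherwise $y'$ beats $y$.

Suppose the true law lies in $\mathcal P_y$. At each pull, $e^{\psi}$ of the observation is at most $(1-D)e^{\psi(X)}+D\max e^\psi$. These upper bounds are independent functions of the clean data, and each has mean at most $e^{-cj^2\gamma^2}$. By Markov's inequality for their product, $y$ wins outside a clean-data event of probability at most $e^{-cnj^2\gamma^2}$. The case of $y'$ is symmetric.

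*Step 4: the estimator.* Take $n=\lceil C\lambda\gamma^{-2}\rceil$. Choose $B$ with $2e^{-B^2/2}\le(1/2-\varepsilon_0)/2$. Except with probability $e^{-\lambda}/2$, fewer than half of the pulls have $D=1$ or $|X-\mu|>B$. The sample median is then within $B$ of $\mu$.

The candidates are the points of $\gamma\mathbb Z$ within $B+1$ of the sample median. A candidate *survives* if it beats every candidate at distance at least $2U+C_1\gamma$. Return the midpoint of the smallest and largest survivors, or $0$ if there are none.

Sum the bound of Step 3 over the cells within $2B+2$ of the true cell. This shows that the true cell survives outside a further clean-data event of probability at most $e^{-\lambda}/2$. Any two survivors are less than $2U+C_1\gamma$ apart, so the error is at most $U+(1+C_1/2)\gamma$. Dividing $\gamma$ by a constant gives (E). ∎

## C Proof of Theorem 4.2

Against an adaptive adversary, a $(\gamma,\lambda)$-test on fresh pulls is bad with conditional probability at most $e^{-\lambda}$ given the past. We record two consequences.

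**Lemma C.1.** In any pass, the conditional failure probabilities of the budgeted tests of a fixed arm sum to at most $q$. With the extra term $2\log\kappa_k$, they sum to at most $q\kappa_k^{-2}$.

*Proof.* The arm has at most one budgeted test at each scale $r$. If it is the $j_r$-th at that scale, (2) bounds its failure probability by $qj_r4^r/T$. The pass has then made $j_r$ tests of cost at least $4^r$ at scale $r$, so $\sum_rj_r4^r\le T$. ∎

**Lemma C.2.** Consider a sequence of $(\gamma,\lambda_0)$-tests, and call a number *high* if it is at least $\ell-\gamma$.

(a) Except with probability $3q$, the median of the values of $a^\star$ is always high.

(b) Suppose $N$ tests are made on $n$ arms, and an arm is retested only when its median is high. Then at least $(N-n)/2$ values are high.

*Proof.* (a) A good test of $a^\star$ has a high value. The probability that, for some $t$, more than half of its first $t$ tests are bad is at most $\sum_{t\ge1}2^tq^{(t+1)/2}\le3q$.

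(b) Before an arm's last test, at least half of its values are high. So its other values outnumber its high values by at most one. Sum over the arms. ∎

We bound the probability that the algorithm stops and one of the following statements fails.

**(i) All verification tests of $a^\star$ are good.** The arm is tested without the extra term only in the epoch in which it is opened. Since $\sum_k\kappa_k^{-2}\le4$, Lemma C.1 shows that its conditional failure probabilities sum to at most $5q$ on every path. So (i) fails with probability at most $5q$.

**(ii) $u_{a''}\ge L$.** This holds if the test drawn is good. The failure probability is therefore at most the expected supremum, over all certificates, of their fraction of bad tests. The single-test certificates contribute at most $4q$.

Exploration in epoch $k$ makes at most $T_k/(\lambda_04^R)=8m_k$ tests at scale $R$. The number $B_k$ of bad ones is stochastically dominated by $\mathrm{Bin}(8m_k,q)$. Since $m_k=1,2,4,\dots$,
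$$\mathbb E\sup_k\frac{B_k}{m_k}\le8q+\sum_k\frac{\mathbb E(B_k-8m_kq)_+}{m_k}\le8q+\sum_k\sqrt{\frac{8q}{m_k}}\le8q+10\sqrt q .$$

**(iii) $u_{a'}\ge\bar x-\gamma$.** The stopping rule makes at most $3|S|q$ bad tests in conditional expectation, and it draws from $|S|$ tests. So (iii) fails with probability at most $3q$.

**(iv) If $a^\star\in S$, then $\bar x\ge\ell-\gamma$.** On the event of Lemma C.2(a), the largest median is always high. Part (b) then gives at least $|S|$ high values. So (iv) fails with probability at most $3q$.

The total is at most $23q+10\sqrt q\le\delta$. Assume now that (i)–(iv) hold. At stopping, $a^\star$ is discarded or belongs to $S$.

Suppose $a^\star$ was discarded at scale $r<\bar r$ with value $x$. Then $\ell\le x+2^{-r}\le L-2\gamma$. If the output is $a''$, then $u_{a''}\ge L\ge\ell$. If it is $a'$, then $u_{a'}\ge\bar x-\gamma>L-2\gamma\ge\ell$.

Suppose instead that $a^\star\in S$. If the output is $a''$, then $\ell\le\bar x+\gamma\le L\le u_{a''}$. If the output is $a'\ne a^\star$, the shortlist is nonempty, so $\gamma=2^{-R}<\alpha/8$. Then $u_{a'}\ge\ell-2\gamma\ge\ell-\alpha$.

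In every case $\Delta_{\hat a}\le\alpha$. ∎

## D Proof of Theorem 4.3

Each of the three steps of epoch $k$ costs at most $T_k$. Every shortlisted arm has had a verification test at scale $\bar r-1$, and at least one such test has been made. The stopping rule therefore costs at most $24$ times the total verification cost. So a run that ends in epoch $k$ costs at most $54T_k$.

Let $\Phi_0=H(\lambda_0+\mathrm{Ent}(p))\le C\Phi$. We prove the following for a sufficiently large absolute constant $C_2$.

**Claim.** If $T=T_k\ge C_2(\Phi_0+g^{-2}\log\kappa_k)$, then, given any past, epoch $k$ is the last with probability at least $3/4$.

Let $r_H$ be the least integer with $4^{r_H}\ge2^{16}H$, and put $s=\min\{r_H,R\}$. Note that $\rho_i\le R$, and that $\rho_i<R$ implies $\Delta_i\ge g_i$. Below, the *requests* of a pass include the one at which it is cut off.

**Step 1: charging the tests.** Define
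$$\pi_r=\frac16\Big(2^{-|r-s|}+\sum_tp_t2^{-|r-t|}\Big),$$
so that $\sum_r\pi_r\le1$. With $M_r=\pi_rT/(8\cdot4^r)$,
$$\log_+\frac T{j4^r}\le\log\frac8{\pi_r}+\log_+\frac{M_r}j,\qquad\sum_{j\ge1}\log_+\frac{M_r}j\le M_r .$$
Assign to a budgeted request at scale $r$ the *charge* $4^r(\lambda_0+\log(8/\pi_r))$. Leaving aside the extra terms $2\log\kappa_k$, any set of budgeted requests in a pass then costs at most $T/8$ plus the sum of its charges.

We have $\log(8/\pi_r)\le4+\log(1/p_{\rho_i})+|r-\rho_i|$ for each $i\ne a^\star$, and also $\log(8/\pi_r)\le4+|r-s|$. Summing geometric series gives
$$\sum_{i\ne a^\star}\sum_{r\ge0}16^{-(r-\rho_i)_+}4^r\Big(\lambda_0+\log\frac8{\pi_r}\Big)+\sum_{r<s}4^r\Big(\lambda_0+\log\frac8{\pi_r}\Big)\le C\Phi_0 .\tag{6}$$

**Step 2: exploration.** Let $G$ be the event that the index of $a^\star$ is always at least $\ell$. By Lemmas C.1 and C.2(a), $\mathbb P(G^c)\le4q$.

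A good test of $i\ne a^\star$ at a scale $r\in[\rho_i,R)$ leaves its index at most $u_i+2^{1-r}<\ell$. On $G$, that arm is never chosen again. Hence
$$\mathbb P(G,\ \text{arm } i\text{ has a request at scale }r)\le q^{(r-\rho_i)_+}\le16^{-(r-\rho_i)_+}\le4^{\rho_i-r}.\tag{7}$$
By (6), (7) and Markov's inequality, the following holds on $G$ outside an event of probability $1/64$:

(∗) The budgeted requests, other than those for $a^\star$ at scales $r\ge s$, cost at most $T/4$ in total.

We show that $L\ge\ell-g/2$ after certification, outside a further event of probability at most $1/64+q$.

*Case A: $r_H\le R$.* By (7), the probability that $G$ holds and some $i\ne a^\star$ reaches depth $r_H$ is at most $\sum_i4^{\rho_i-r_H+1}\le1/64$. Suppose none does. If $a^\star$ did not reach this depth either, (∗) would cover every request, and the pass could not have been cut off. So the nominee is $a^\star$.

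Its certification test has $\gamma\le g/4$, by the assumption on $T$. If that test is good, then $L\ge\ell-2\gamma\ge\ell-g/2$.

*Case B: $R<r_H$.* Here $4^R<2^{16}H$, so
$$8m_k=2^{k-2R}=\frac T{\lambda_04^R}\ge C_2H4^{-R}\ge2^{-16}C_2.\tag{8}$$
In particular $k\ge2R+3$. Statement (∗) covers all budgeted requests. The requests at scale $R$ must therefore cost more than $3T/4$, so at least $6m_k$ tests at scale $R$ are made.

Let $n$ be the number of arms tested at scale $R$. By (7), $\mathbb E[n\mathbf 1_G]\le1+256H4^{-R}\le2^{17}H4^{-R}$. By (8) and Markov's inequality, $n\le m_k$ on $G$ outside an event of probability $1/64$.

On $G$, every chosen arm has index at least $\ell$. Lemma C.2(b) thus gives at least $m_k$ values of at least $\ell-2^{-R}$. The second certificate then has level at least $\ell-2^{1-R}\ge\ell-g/2$.

**Step 3: verification.** Condition on a history in which $L\ge\ell-g/2$ and, in Case A, the nominee is $a^\star$. A good test of $i\ne a^\star$ at a scale $r\in[\rho_i,R)$ discards that arm, because
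$$x+2^{1-r}\le\ell-g_i+3g_i/8\le L .$$
So arm $i$ has a request at scale $r$ with probability at most $16^{-(r-\rho_i)_+}$. The arm $a^\star$ is skipped in Case A. In Case B it is tested only at scales below $R=s$. By (6), the expected total charge is at most $C\Phi_0$.

It remains to bound the extra terms $2\log\kappa_k$. When a new arm is opened, the only other arm that can be open is the nominee. Hence at most two arms are ever open, and at most two pay the extra term in this epoch.

For such an arm $i\ne a^\star$, the expected extra cost is at most $Cg^{-2}\log\kappa_k$. For $a^\star$ in Case B, it is at most
$$C4^R\log\kappa_k\le CT(k-2R)2^{-(k-2R)}.$$
By (8) and the assumption on $T$, all these quantities are arbitrarily small fractions of $T$ when $C_2$ is large. By Markov's inequality, verification is cut off with probability at most $1/64$.

The failure probabilities sum to at most $5q+3/64<1/4$, which proves the claim.

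**Step 4: summing over epochs.** Suppose $T_k\ge C_3(\Phi_0+\Lambda)$. Put $y=2^kg^2\ge C_3$ and $M=\min\{1/g,g/\alpha\}$. Then $\kappa_k\le9+\log_2y+2\log_2M$, so
$$g^{-2}\log\kappa_k\le T_k\,\frac{\log(9+\log_2y)}y+C\Lambda .$$
For a large enough $C_3$, the claim therefore applies to every such $k$. If $k_0$ is the first of them, epoch $k_0+j$ is reached with probability at most $4^{-j}$. Thus
$$\mathbb E[\tau]\le54c_0T_{k_0}\sum_{j\ge0}2^j4^{-j}\le Cc_0(\Phi+\Lambda).\qquad∎$$

## E Proof of Theorem 4.4

Consider the base procedure. Let $G$ be the event that all the tests $x_{a^\star,r}$ and all the tests $y_{i,r}$ are good. It depends only on clean data. Since $\sum_r\tilde w_r\le1$, we have $\mathbb P(G^c)\le\delta/8$.

On $G$, an output $a\ne a^\star$ satisfies $\ell\le x_{a^\star,r}+2^{-r}\le L\le u_a$ for some $r$, so $\Delta_a\le0$. The error probability over all copies is therefore at most $\sum_j\delta_j/8\le\delta$.

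Now let $g>0$ and $b_r=4^r\lambda'_r$. Since $\lambda'_r\ge\log16$ and $|\lambda'_{r+1}-\lambda'_r|\le\log2$, we have $3b_r\le b_{r+1}\le5b_r$. For $i\ne a^\star$, let $d_i$ be the first $r\ge\rho_i$ for which $x_{i,r}$ is good. Define
$$W=\sum_{i\ne a^\star}b_{d_i}+4^{\rho(g)}\big(\lambda'_{\rho(g)}+\log K\big).$$
This too depends only on clean data. Distinct blocks are independent, so $\mathbb P(d_i\ge\rho_i+t)\le32^{-t}$. As $b_{\rho_i+t}\le5^tb_{\rho_i}$ and $\tilde w_r\ge w_r/3$, Minkowski's inequality gives $(\mathbb EW^2)^{1/2}\le C\Psi_w$.

Suppose $G$ holds and $T\ge9W$. Exploration never reads an arm $i\ne a^\star$ beyond scale $d_i$, because its index is then below $\ell$. These arms cost at most $1.5W$ in total. Reading $a^\star$ up to scale $1+\max_id_i$ costs at most $7.5W$. So $a^\star$ is the nominee, and $L\ge\ell-2^{1-\rho(g)}\ge\ell-g/4$.

Each other arm satisfies $x_{i,d_i}+2^{-d_i}\le\ell-3g_i/4\le L$, so Step 3 finishes within its budget. On $G$, the base procedure therefore has total cost at most $CW$, whatever the adversary does.

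Let $G_j$ and $W_j$ refer to copy $j$, and let $J$ be the first $j$ for which $G_j$ holds. Then $\tau\le Cc_02^JW_J$. We have $\mathbb P(J\ge j)\le16^{1-j}$ and $(\mathbb EW_j^2)^{1/2}\le C(1+j)\Psi_w$. By Cauchy–Schwarz,
$$\mathbb E[\tau]\le Cc_0\Psi_w\sum_{j\ge0}(1+j)\,2^j\,4^{1-j}\le Cc_0\Psi_w.\qquad∎$$

## F Proof of Theorem 4.5

We use the laws $\nu_\theta$ and the stationary adversary of Appendix A, case (a). On $\mathcal I$, the best arm shows $\nu_\ell$ with $\ell=3/4-U$, and arm $i$ shows $\nu_{\ell-\Delta_i}$. As before, make the procedure equivariant by a random permutation. Only instances with finite expected stopping time need to be considered.

**The cross-entropy term.** Let $a_r$ be the infimum of $g_i^2\,\mathbb E[N_i]$ over *all* such instances in $\mathcal I$ and all their suboptimal arms of scale $r$. By (4), $a_r\ge c$.

Fix an integer $x\ge1$ and a finite set $A\subseteq\{r:a_r<x\}$. For each $r\in A$ choose an instance $I_r$ in which arm 1 is best, $\rho_2=r$ and $g_2^2\,\mathbb E[N_2]<x$. Put $n_r=x4^r$.

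For a binary sequence $\omega$, let $f_r(\omega)$ be the probability that the procedure outputs 1 with $N_2\le n_r$, when arm 2 returns $\omega$ and the other arms behave as in $I_r$. The set $F_r=\{f_r\ge1/2\}$ depends only on the first $n_r$ entries of $\omega$.

Let $Q_r$ be the law of arm 2's observations in $I_r$. Correctness and Markov's inequality give $Q_rf_r\ge1-\delta-1/64\ge3/4$. Hence $Q_r(F_r)\ge1/2$.

Let $Q$ be the i.i.d. law with marginal $\nu_\ell$. We claim that
$$Q\Big(\bigcup_{r\in A}F_r\Big)\le2\delta.\tag{9}$$
Give arm 2 the true mean $\ell+U+\zeta$ for a small $\zeta>0$, and give every other arm the true mean $\ell-U$. Output 1 is then an error.

The adversary contaminates arm 2 by $0$. Its observation sequence $\omega$ is then i.i.d. $\nu_{\ell+\zeta}$ and is a function of the clean data, so the adversary knows it in advance. If $\omega$ lies in some $F_r$, the adversary takes the least such $r$ and gives the other arms their observed laws from $I_r$. This is possible because their parameters lie in $[\ell-2U,\ell]$.

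The clean data of the other arms are independent of $\omega$. So the conditional error probability is at least $f_r(\omega)\ge1/2$. The union in (9) depends on finitely many entries, and letting $\zeta\to0$ proves (9).

Let $b=\lceil\log_4x\rceil+9$, and restrict $r$ to one residue class modulo $b$ within $A$. Let $F_{<r}$ be the union of the $F_t$ with $t<r$ in this class. It depends on at most $x4^{r-b}$ entries. The divergence between $Q_r$ and $Q$ is at most $12\cdot256\cdot4^{-r}$ per entry. Pinsker's inequality and (9) give $Q_r(F_{<r})\le2\delta+1/8$. Hence
$$Q_r(F_r\setminus F_{<r})\ge1/4 .$$
Applying (3) to the first $n_r$ entries gives $Q(F_r\setminus F_{<r})\ge e^{-Cx}$. These sets are disjoint, so (9) yields $|A|\le2\delta b\,e^{Cx}$.

Since $A$ was an arbitrary finite subset, Lemma A.1 applies. It provides one $w$ such that, on every instance in $\mathcal I$,
$$\mathbb E[\tau]\ge H\sum_rp_ra_r\ge cH\Big(\log\frac1\delta+\sum_rp_r\log\frac1{w_r}\Big).\tag{10}$$

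**The term $g^{-2}\log K$.** Fix $I\in\mathcal I$, labeled so that arm 1 is best and $\Delta_2=g$. Let $n=\lceil8\,\mathbb E[\tau]\rceil$. Let $f(\omega)$ be the probability of outputting 1 within $n$ rounds when arm 1 returns $\omega$, arm 2 is i.i.d. $\nu_{\ell-g+\zeta}$, and the other arms behave as in $I$.

For small $\zeta>0$ we have $Qf\ge3/4$, so $F=\{f\ge1/2\}$ has $Q(F)\ge1/2$. By (3), the probability $z$ of $F$ under i.i.d. $\nu_{\ell-g}$ satisfies $z\ge e^{-24ng^2}/4$.

Give arm 2 the true mean $\ell-g+U+\zeta$, and give every other arm the true mean $\ell-g-U$. For $j\ne2$, *strategy $j$* contaminates arm 2 by $0$ and arm $j$ by $1$. It contaminates the remaining arms independently, so that they have the observed laws of arms $3,\dots,K$ in $I$. Let $O_j$ be the event that the procedure outputs $j$ under strategy $j$.

Call $j$ *lucky* if its observation sequence under contamination by $1$ lies in $F$. The arms $j\ne2$ are lucky independently, each with probability $z$. The prescient adversary plays the strategy of a uniformly chosen lucky arm, if there is one.

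Let $M_j$ be the number of lucky arms other than $j$. Given that $j$ is lucky, $O_j$ has probability at least $1/2$ by equivariance. Also $M_j>4(K-1)z$ has probability at most $1/4$ by Markov's inequality. Therefore
$$\delta\ge\sum_{j\ne2}\mathbb E\left[\frac{\mathbf 1\{j\text{ lucky}\}\,\mathbf 1_{O_j}}{1+M_j}\right]\ge\frac{(K-1)z}{4\,(1+4(K-1)z)} .$$
Since $\delta<1/20$, this forces $(K-1)z<1$, and so $24ng^2>\log((K-1)/4)$. Together with $\mathbb E[\tau]\ge cg^{-2}$, it gives $\mathbb E[\tau]\ge cg^{-2}\log K$. Averaging this bound with (10) completes the proof. ∎

**Remark F.1.** The bound (10), and hence the lower bound in Corollary 4.2, also holds when the data are indexed by rounds as in [2], provided the adversary knows the learner's coins. This covers all deterministic procedures.

To see this, adjoin to $\omega$ the learner's coins, the other arms' clean data and the adversary's auxiliary randomness. Let $F_r$ be the event that the run imitating $I_r$ outputs 1 with $N_2\le n_r$. The adversary knows whether $F_r$ occurs, so (9) holds.

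Given the adjoined variables, $F_r$ is decided by at most $n_r$ adaptive queries to $\omega$. Within a residue class, $F_{<r}$ is thus decided by at most $2x4^{r-b}$ queries, and $F_r\setminus F_{<r}$ by at most $2n_r$. The chain rule gives the same divergence bound per query, and the proof goes through with $b$ increased by one.
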